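\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ld}{\operatorname{Ldim}}
\newcommand{\Td}{\operatorname{Tdim}}
\newcommand{\dt}{\operatorname{dt}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pr}[1]{\mathsf{#1}}

\begin{document}

\title{Finite Gates Generate Exactly the Minor-Closed\\ Exponential-Time Concept Classes}
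\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caro showed that learnability is undecidable when a hypothesis class is described by a program. We determine what can be described by the table of a single binary gate on a finite alphabet. Two letters serve as input bits and two other letters as labels. The class of the gate consists of the functions computed by those circuits, of any size, that output a label on every input.

We prove that the resulting classes are exactly those that are closed under substituting variables for variables and can be recognized in time $2^{O(N)}$ from a truth table of length $N$. For example, some gate generates precisely the halfspaces. We then find all possible pairs $(\alpha,\beta)$ of growth exponents, in the number of input bits, of the PAC sample complexity and the optimal mistake bound. They are $(0,0)$, $(\infty,\infty)$, and the pairs with $1\leq\alpha\leq\beta\leq\alpha+1$ in which both numbers are upper limits of computable sequences of rationals. In particular, a fixed gate can have an uncomputable exponent. With runtime unrestricted, polynomial PAC learnability, online learnability, and teachability of gates are each $\Sigma_2$-complete, although non-triviality is decidable.
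\end{abstract}

\section{Introduction}

The question ``Can we decide whether a class is learnable?'' depends on how the class is presented. Caro \cite{Car23} gave a negative answer for PAC learning, online learning, and teaching when the input is a program that evaluates the hypotheses. He traced this to the impossibility of telling whether such a program describes a trivial or a finite class, and he stressed that his conclusions rely on this representation.

It is therefore natural to ask ``How much can be hidden in a description that is not a program?'' A learning model is often specified by naming a building block, which may then be wired up freely. We study the most basic case, a single gate with two inputs on a finite alphabet. For each number $n$ of input bits, all classifiers that can be built from the gate can be listed, and every complexity measure considered here can be computed. The learning-theoretic question is how these measures grow with $n$.

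For Boolean gates, the answer is simple: the VC-dimension is at most linear or else exponential, and one can decide which. We show that the picture changes completely when the gate may use further letters, two of which are reserved for the labels. There are two evident restrictions on the class of such a gate, one of symmetry and one of computational complexity. We prove that there are no others.

\subsection{Overview of the Results}

Let $\gamma:A\times A\to A$ be a gate, where the finite alphabet $A$ contains four distinct letters $0,1,\hat0,\hat1$. Its class $\cH(\gamma)$ consists of the Boolean functions computed by circuits that map every input in $\{0,1\}^n$ to one of the labels $\hat0,\hat1$. The size of the circuits is unrestricted.

Our main result is Theorem \ref{ThmMain}. A class of Boolean functions equals $\cH(\gamma)$ for some gate $\gamma$ if and only if it is \emph{minor-closed}, meaning closed under substituting variables for variables, and membership in it is decidable in time $2^{O(N)}$ from a truth table of length $N$. The gate and its alphabet can be computed from a clocked decision procedure. Thus there is a finite table whose classifiers are exactly the halfspaces, another for the DNFs with at most five terms, and so on.

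We use this theorem to find all growth rates that a gate can have on the polynomial scale. Let $\alpha$ and $\beta$ be the upper growth exponents in $n$ of the VC-dimension and the Littlestone dimension. Theorem \ref{ThmExponents} shows that, apart from $(0,0)$ and $(\infty,\infty)$, the attainable pairs are exactly those with
\[
1\leq\alpha\leq\beta\leq\alpha+1
\]
in which each entry is the upper limit of a computable sequence of rationals. Every such $\alpha$ also occurs as the exponent of the teaching dimension.

Finally, we obtain both kinds of undecidability considered in \cite{Car23}, for sample and mistake bounds polynomial in $n$ and with no restriction on runtime. For every consistent recursively enumerable extension of ZFC, we construct a gate whose class is learnable, but not provably so (Corollary \ref{CrlGoedel}). In each of the three models, the set of learnable gates is $\Sigma_2$-complete (Corollary \ref{CrlTuring}). So even an oracle for the halting problem does not decide it.

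\subsection{Related Work}

Schaefer \cite{Sch99} proved that finiteness of the VC-dimension of a computable class is $\Sigma_2$-complete. Caro \cite{Car23} treated several learning models with one construction, and Sterkenburg \cite{Ste22} gave a general undecidability theorem for suitable computable families of classes. These results concern classes given by programs.

Dalmau \cite{Dal99} classified Boolean gate bases by their learnability, under cryptographic assumptions. Ten Cate \cite{Cat26} gives a recent treatment that includes the dichotomy for the VC-dimension. Beyond the Boolean case, \cite{GTT06} studied the learning of programs over finite monoids, and \cite{KK26} studied the complexity classes of polynomial-size circuits over finite algebras. Our convention that the output must be one of two designated values is that of Barrington's permutation branching programs \cite{Bar89}.

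McKenzie \cite{McK96} encoded Turing machines in finite algebras, using an absorbing element to flag errors, as we do. Closest to our setting is Mar\'oti's theorem \cite{Mar07}, which builds on work of McKenzie, that the existence of a term that is a near-unanimity operation on a given subset is undecidable. Kozik \cite{Koz08} found a finite algebra with an EXPTIME-complete composition problem. These works prove particular problems hard. Theorem \ref{ThmMain} prescribes the whole generated class, in all arities at once. For minor-closed classes in general, see \cite{Pip02}.

Two ideas in our proof come from database theory. One is the simulation of polynomial time by Datalog rules over a successor relation \cite{Pap85}. The other is to use closure under homomorphisms to dispense with tests for inequality \cite{FV03}. In particular, \cite{Bou21} branches over equalities and orderings in order to express all decidable homomorphism-closed queries by existential rules. Plain Datalog, however, does not express all homomorphism-closed polynomial-time queries \cite{DK08}. Our argument gets around this by storing an ordering of arbitrarily many variables in a single finite-valued function.

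In form, Theorem \ref{ThmMain} resembles Higman's embedding theorem \cite{Hig61}, and Theorem \ref{ThmExponents} resembles Meyerovitch's description of the growth invariants of subshifts of finite type \cite{Mey11}. We use neither result.

\subsection{Structure of the Paper}

Section \ref{SctPrelim} introduces the learning models and the class of a gate. Section \ref{SctMain} proves the characterization. Section \ref{SctLearning} applies it to learning exponents and to undecidability. Section \ref{SctConclusion} collects open questions. Four auxiliary lemmas are proved in Appendix \ref{AppProofs}.

\section{Preliminaries on Learning Theory and Gates}\label{SctPrelim}

\subsection{Concept Classes and Minors}

Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. For $n\geq1$, let $\cB_n$ be the set of all functions $\{0,1\}^n\to\{0,1\}$. A \emph{concept class} is a sequence $\cC=(\cC_n)_{n\geq1}$ with $\cC_n\subseteq\cB_n$.

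\begin{definition}[Minors]
For $f\in\cB_n$ and $\pi:[n]\to[m]$, the \emph{minor} $f^\pi\in\cB_m$ is given by
\[
f^\pi(a_1,\ldots,a_m)=f(a_{\pi(1)},\ldots,a_{\pi(n)}).
\]
A class is \emph{minor-closed} if it contains all minors of its members.
\end{definition}

We say that $\cC$ is an \emph{exponential-time class} if there are a deterministic Turing machine $M$ and an integer $\kappa$ such that $M$ decides whether $f\in\cC_n$ within $2^{\kappa N}$ steps, given the truth table of $f$, which has length $N=2^n$. We call $(M,\kappa)$ a \emph{clocked decision procedure}.

\subsection{Learning Models and Their Exponents}

We recall three complexity measures. The \emph{VC-dimension} $\VC(\cC_n)$ is the largest size of a set of inputs that is \emph{shattered}, i.e., on which $\cC_n$ realizes all labellings. The \emph{Littlestone dimension} $\Ld(\cC_n)$ equals the optimal worst-case number of mistakes of a deterministic online learner \cite{Lit88}. The \emph{teaching dimension} $\Td(\cC_n)$ is the least $t$ such that each $f\in\cC_n$ is the only member of $\cC_n$ consistent with some set of at most $t$ labelled examples \cite{GK95}. All three are taken to be $0$ for the empty class. For non-empty $\cC_n$, \cite{Lit88} and Sauer's lemma \cite{Sau72} give
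\begin{equation}\label{EqDims}
\VC(\cC_n)\leq\Ld(\cC_n)\leq\log|\cC_n|\leq(n+1)\VC(\cC_n).
\end{equation}

\begin{definition}[Learning exponents]
The \emph{VC exponent} of $\cC$ is
\[
\alpha(\cC)=\limsup_{n\to\infty}\frac{\log(1+\VC(\cC_n))}{\log n}\in[0,\infty].
\]
The \emph{Littlestone exponent} $\beta(\cC)$ and the \emph{teaching exponent} $\tau(\cC)$ are defined in the same way from $\Ld$ and $\Td$. We call $\cC$ \emph{polynomially PAC learnable}, \emph{polynomially online learnable}, or \emph{polynomially teachable} if $\alpha(\cC)$, $\beta(\cC)$, or $\tau(\cC)$, respectively, is finite.
\end{definition}

By \cite{BEHW89}, $\alpha(\cC)<\infty$ holds iff there is a PAC learner whose sample size is polynomial in $n$ and in the usual accuracy and confidence parameters. None of these notions restricts the runtime.

\subsection{The Concept Class of a Gate}

\begin{definition}[Gates]\label{DffGate}
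A \emph{gate} is a map $\gamma:A\times A\to A$, where $A$ is a finite set with four distinct designated letters $0,1,\hat0,\hat1$. A \emph{circuit} is a term built from variables $x_1,\ldots,x_n$ and $\gamma$. We let $\cH_n(\gamma)$ be the set of all $f\in\cB_n$ for which some circuit has the value $\widehat{f(a)}$ at every $a\in\{0,1\}^n$. The gate \emph{generates} the class $\cH(\gamma)=(\cH_n(\gamma))_{n\geq1}$.
\end{definition}

Since size is unrestricted, allowing shared subcircuits gives the same class.

\begin{proposition}\label{PrpNecessary}
For every gate $\gamma$, the class $\cH(\gamma)$ is a minor-closed exponential-time class. The set $\cH_n(\gamma)$ can be computed from $\gamma$ and $n$.
\end{proposition}
\begin{proof}
A minor is obtained by renaming the variables of a circuit. To list $\cH_n(\gamma)$, close the set of the $n$ coordinate functions under pointwise application of $\gamma$, and keep the label-valued functions. The closure has at most $|A|^N$ elements and is found in time polynomial in $|A|^N$.
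\end{proof}

\begin{remark}\label{RmkTrivial}
Suppose that $f\in\cH_n(\gamma)$ and $f(a)\neq f(0,\ldots,0)$. Substituting $x_1$ at the ones of $a$ and $x_2$ at its zeros gives a non-constant member of $\cH_2(\gamma)$. So it is decidable whether $\cH(\gamma)$ contains a non-constant function. If it does, then renaming $x_1$ shows that $\VC(\cH_n(\gamma))\geq\lfloor\log(n-1)\rfloor$ for $n\geq2$. This is why our sample bounds have to depend on $n$.
\end{remark}

\section{The Classes Generated by a Finite Gate}\label{SctMain}

This section proves the converse of Proposition \ref{PrpNecessary}.

\begin{theorem}\label{ThmMain}
A concept class is generated by a gate iff it is a minor-closed exponential-time class. Given a clocked decision procedure for a minor-closed class, one can compute a gate that generates it.
\end{theorem}

Fix such a class $\cC$ together with $(M,\kappa)$. We will design the gate so that a label-valued circuit is a derivation showing that its own function belongs to $\cC$. The difficulty is that no step of a derivation can certify that two variables are distinct, because identifying variables preserves derivations. Yet a simulation of $M$ needs a list of distinct variables in order to lay out the truth table. We first build a simulation that is correct whenever the list happens to have no repetitions. We then make sure that every accepted function has passed such a simulation.

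\subsection{From Rules to Gates}

\begin{definition}[Rule systems]
A \emph{rule system} has finitely many \emph{predicates} $P$, each with a finite value set $V_P$, and finitely many \emph{rules}. A rule consists of a head predicate $P$, premise predicates $P_1,\ldots,P_r$ with $r\geq1$, and a partial map $\varphi:V_{P_1}\times\cdots\times V_{P_r}\to V_P$. There are two distinct predicates $\pr{Var}$ and $\pr{Out}$ with value set $\{0,1\}$, and $\pr{Var}$ is never a head.

A \emph{fact} in dimension $n$ is an expression $P(u)$ with $u:\{0,1\}^n\to V_P$. The facts $\pr{Var}(x_i)$, for the coordinate functions $x_1,\ldots,x_n$, are \emph{derivable}. If $P_1(u_1),\ldots,P_r(u_r)$ are derivable and $u(a):=\varphi(u_1(a),\ldots,u_r(a))$ is defined for every $a$, then $P(u)$ is derivable.
\end{definition}

\begin{lemma}\label{LmmCompile}
From a rule system one can compute a gate $\gamma$ such that, for every $n$,
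\[
\cH_n(\gamma)=\{f\in\cB_n\mid\pr{Out}(f)\text{ is derivable in dimension }n\}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

We write rules as ``head $\Leftarrow$ premises.'' A predicate with several arguments has a product as its value set. All operations and side conditions are understood pointwise. Side conditions, including those expressed by repeated or compound arguments in premises, determine the domain of $\varphi$. The symbols $0$ and $1$ denote constant functions. A rule written without premises has the dummy premise $\pr{Var}(x)$.

For the rest of the section, we fix $n$ and call the coordinate functions \emph{variables}. The rules will not depend on $n$.

\subsection{Lists of Variables and the Simulation}

For a binary word $w$, let $\rho(w)=\infty$ if $w$ has at least three ones. Otherwise, let $\rho(w)$ be the word obtained by shortening each maximal run of zeros to a single zero. The range $Q$ of $\rho$ is finite. For a bit $b$, the value $\rho(wb)$ depends only on $\rho(w)$ and $b$, and we denote it by $\rho(w)\cdot b$.

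\begin{definition}
A \emph{list} is a finite sequence $L=(y_1,\ldots,y_k)$ of variables. It is \emph{clean} if its entries are distinct. Its \emph{code} is the function
\[
c_L:\{0,1\}^n\to Q,\qquad c_L(a)=\rho\bigl(y_1(a)\cdots y_k(a)\bigr).
\]
\end{definition}

The code $c_\varepsilon$ of the empty list is constant. Appending a variable is a pointwise operation, since $c_{Ly}=c_L\cdot y$. Different lists may share a code, but not if one of them is clean.

\begin{lemma}\label{LmmRigid}
If $L$ is clean and $L'$ is any list with $c_{L'}=c_L$, then $L'=L$.
\end{lemma}
\begin{proof}
For a variable $x$, let $\mathbf1_x$ be the input on which only $x$ equals $1$. The value of a code at $\mathbf1_x$ shows whether $x$ occurs in the list never, once, or more than once. Hence $L'$ is clean and has the same entries as $L$. For an entry $x$, this value begins with $1$ iff $x$ comes first. For distinct entries $x,y$, the value at $\mathbf1_x+\mathbf1_y$ contains the factor $11$ iff $x$ and $y$ are adjacent. The first entry and the adjacency relation determine a clean list.
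\end{proof}

Let $L$ be clean of length $k$, and let $\cB(L)\subseteq\cB_n$ consist of the functions that depend only on entries of $L$. Write $\langle y,u_0,u_1\rangle$ for the function that equals $u_0$ where $y=0$ and $u_1$ where $y=1$. Each $u\in\cB(L)$ has a truth table of length $2^k$, defined recursively. Over the empty list, it is the constant value of $u$. Over a clean list $L'y$, the table of $\langle y,u_0,u_1\rangle$, with $u_0,u_1\in\cB(L')$, is the table of $u_0$ followed by that of $u_1$. Reading tables as binary numerals gives a bijection
\[
\nu_L:\cB(L)\to\{0,\ldots,2^{2^k}-1\}.
\]
The constant functions $0$ and $1$ receive the smallest and the largest number.

The following rules implement counting. The letters $c,c'$ always stand for $Q$-valued arguments.
\begin{gather*}
\pr{Dom}(c_\varepsilon,0),\qquad\pr{Dom}(c_\varepsilon,1),\qquad\pr{Succ}(c_\varepsilon,0,1),\\
\begin{aligned}
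\pr{Dom}(c\cdot y,\langle y,u,v\rangle)&\Leftarrow\pr{Var}(y),\ \pr{Dom}(c,u),\ \pr{Dom}(c,v),\\
\pr{Succ}(c\cdot y,\langle y,w,u\rangle,\langle y,w,v\rangle)&\Leftarrow\pr{Var}(y),\ \pr{Dom}(c,w),\ \pr{Succ}(c,u,v),\\
\pr{Succ}(c\cdot y,\langle y,u,1\rangle,\langle y,v,0\rangle)&\Leftarrow\pr{Var}(y),\ \pr{Succ}(c,u,v).
\end{aligned}
\end{gather*}

\begin{lemma}\label{LmmSucc}
Let $L$ be clean. Then $\pr{Dom}(c_L,u)$ is derivable iff $u\in\cB(L)$. Moreover, $\pr{Succ}(c_L,u,v)$ is derivable iff $u,v\in\cB(L)$ and $\nu_L(v)=\nu_L(u)+1$.
\end{lemma}
\begin{proof}
The first argument of any derivable $\pr{Dom}$ or $\pr{Succ}$ fact is the code of some list. By Lemma \ref{LmmRigid}, a fact with first argument $c_\varepsilon$ can therefore only come from the three initial rules. Likewise, if $L=L'y$ is clean, a fact with first argument $c_L$ can only come from one of the other three rules, applied with this $y$ and with $c=c_{L'}$.

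Now use induction on the length of $L$. The recursive rule for $\pr{Dom}$ forms all concatenations of two tables. The first recursive rule for $\pr{Succ}$ increments the second half of a table. The second one handles the carry when that half consists of ones.
\end{proof}

We now have a successor relation on $2^{2^k}$ elements, and the running time of $M$ on a table of length $2^k$ is polynomial in this number. A standard tableau construction gives the next lemma.

\begin{lemma}\label{LmmAcc}
From $(M,\kappa)$ one can compute further rules, whose heads are new predicates including a predicate $\pr{Acc}$, with the following property. For every non-empty clean list $L$, the fact $\pr{Acc}(c_L,f)$ is derivable iff $f\in\cB(L)\cap\cC_n$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

\subsection{Dispensing with Distinctness}

Lemma \ref{LmmAcc} says nothing about lists with repetitions. We therefore allow a variable $y$ to be appended to a list only if the derivation also covers, for every entry $x$ of the list, the possibility that $y$ is $x$. The predicate $\pr{Sub}$ runs through these entries.
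\begin{align}
\pr{Good}(c,f)&\Leftarrow\pr{Acc}(c,f),\label{R1}\\
\pr{Sub}(c_\varepsilon,c,y,f)&\Leftarrow\pr{Dom}(c,0),\ \pr{Var}(y),\ \pr{Good}(c\cdot y,f),\label{R2}\\
\pr{Sub}(c'\cdot x,c,y,f)&\Leftarrow\pr{Sub}(c',c,y,f),\ \pr{Var}(x),\ \pr{Good}(c,g),\label{R3}\\
\pr{Good}(c,f)&\Leftarrow\pr{Sub}(c,c,y,f),\label{R4}\\
\pr{Out}(f)&\Leftarrow\pr{Var}(y),\ \pr{Good}(c_\varepsilon\cdot y,f).\label{R5}
\end{align}
Rule \eqref{R3} has the side condition that $f(a)=g(a)$ whenever $x(a)=y(a)$.

\begin{proposition}\label{PrpGood}
For every non-empty clean list $L$, the fact $\pr{Good}(c_L,f)$ is derivable iff $f\in\cC_n$.
\end{proposition}
\begin{proof}
Suppose that the fact is derivable. We use induction on the size of its derivation tree, for all non-empty clean $L$ simultaneously. If the last rule is \eqref{R1}, Lemma \ref{LmmAcc} applies. Otherwise the last rule is \eqref{R4}. Its premise was obtained by one use of \eqref{R2}, with some variable $y$, followed by a chain of uses of \eqref{R3}. The variables $x$ in this chain form a list with code $c_L$. By Lemma \ref{LmmRigid}, this list is $L$.

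If $y$ is not an entry of $L$, then $Ly$ is clean, and the induction hypothesis applies to the premise $\pr{Good}(c_{Ly},f)$ of \eqref{R2}. If $y$ is an entry of $L$, then some use of \eqref{R3} has $x=y$. There, the side condition forces $g=f$. Its premise is thus $\pr{Good}(c_L,f)$ with a smaller derivation, and the induction hypothesis applies again. In both cases $f\in\cC_n$.

Conversely, let $f\in\cC_n$. We use induction on the number of variables outside $L$ on which $f$ depends. If there are none, Lemma \ref{LmmAcc} and \eqref{R1} suffice. Otherwise, let $y$ be one of them. Then $Ly$ is clean and $\pr{Good}(c_{Ly},f)$ is derivable by induction. For an entry $x$ of $L$, let $g_x$ be the result of substituting $x$ for $y$ in $f$. Since $\cC$ is minor-closed, $g_x\in\cC_n$. This function depends on fewer variables outside $L$ than $f$ does, so $\pr{Good}(c_L,g_x)$ is derivable. It also agrees with $f$ wherever $x=y$. We can now apply \eqref{R2}, then \eqref{R3} along $L$, and finally \eqref{R4}.
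\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Necessity is Proposition \ref{PrpNecessary}. For sufficiency, note that a list of length one is clean. By \eqref{R5} and Proposition \ref{PrpGood}, $\pr{Out}(f)$ is derivable in dimension $n$ iff $f\in\cC_n$. Lemma \ref{LmmCompile} turns the rules into a gate. Every step is computable from $(M,\kappa)$.
\end{proof}

\begin{remark}
Halfspaces are minor-closed, because identifying variables adds their weights. They are recognized from truth tables by linear programming. So some gate generates exactly the halfspaces. The same holds, for any fixed $k$, for DNFs with at most $k$ terms and for intersections of $k$ halfspaces. In both cases exhaustive search takes time $2^{O(N)}$.
\end{remark}

\section{Learning Exponents and Undecidability of Learnability}\label{SctLearning}

Theorem \ref{ThmMain} reduces questions about gates to questions about minor-closed classes. To prescribe an upper limit, we must be able to make a class rich at one input length without making it rich at much smaller lengths. So we need functions that shatter large sets while all their minors on few variables are simple. We take them to be monotone, which also controls the teaching dimension.

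\subsection{Two Families of Monotone Classes}

Call a function $d$ on the positive integers \emph{admissible} if it is integer-valued and non-decreasing, satisfies $1\leq d(k)\leq k$ and $d(k)=O(\log^2k)$, and is computable in time polynomial in $k$. Put $\delta(d)=\limsup_{k}d(k)/\log k$.

\begin{lemma}\label{LmmSlow}
From a program for a sequence $(q_j)$ of non-negative rationals, one can compute a program, with a polynomial time bound, for an admissible $d$ with $\delta(d)=\limsup_jq_j$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

Let $\dt(f)$ be the least number of internal nodes of a decision tree for $f$. Let $\alt(f)$ be the least number of value changes along the lexicographically sorted truth table of $f$, minimized over all orderings of the variables.

\begin{definition}
For admissible $d$, put
\[
s(m)=16m\bigl(2^{d(m)}+\lceil\log m\rceil\bigr),\qquad s'(m)=2^{d(m)+1}+3m+6m\lceil\log m\rceil.
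\]
The class $\cD^d$ consists of the monotone functions $f$ such that, for all $m$, every minor $g\in\cB_m$ of $f$ has $\dt(g)\leq s(m)$. The subclass $\cE^d$ is defined by additionally requiring $\alt(g)\leq s'(m)$.
\end{definition}

Both classes are minor-closed. As $s$ and $s'$ are non-decreasing, a function in $\cB_n$ need only be tested for $m\leq n$. This leaves at most $n^{n+1}$ minors. For each, $\dt$ is found by dynamic programming over subcubes and $\alt$ by trying all orderings. This gives clocked decision procedures, so Theorem \ref{ThmMain} applies to both classes, effectively in $d$.

\begin{proposition}\label{PrpClasses}
Let $d$ be admissible and $\delta=\delta(d)$. Then
\begin{enumerate}
\item[(a)] $\alpha(\cD^d)=\beta(\cD^d)=\tau(\cD^d)=1+\delta$,
\item[(b)] $\beta(\cE^d)=1+\delta$ and $\alpha(\cE^d)\leq\max\{1,\delta\}$.
\end{enumerate}
\end{proposition}

For the lower bounds, we use a decision tree in which every branching is followed by a long key. After many variables are identified, only a few of the keys can still be matched.

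\begin{lemma}\label{LmmKeys}
For every $k\geq1$, there are strings $\theta_v\in\{0,1\}^{6k}$, indexed by $v\in\{0,1\}^k$, with the following property. For every $m\leq k$ and every map $\pi:[6k]\to[m]$, there are at most $1+2\log m$ indices $v$ for which $\theta_v$ is constant on each fibre of $\pi$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppProofs}.
\end{proof}

Fix $k$ and write $h=d(k)$. For a word $v$ of length $j\leq h$, put $\theta_v=\theta_{v0^{k-j}}$. For each $j\in[h]$, take two variables $b_j,b'_j$ and a block $z_j$ of $6k$ variables. Take one more block $w$ of $k$ variables. The total number $n_k$ of variables satisfies $k\leq n_k\leq9kh$.

Let $\mathbf g=(g_v)_{v\in\{0,1\}^h}$ be a family of monotone functions of $w$, each computed by a \emph{decision list}, i.e., a decision tree whose internal nodes lie on one path. Define $f_{\mathbf g}\in\cB_{n_k}$ by the following procedure. Start with the empty address $v$. In round $j=1,\ldots,h$:
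\begin{enumerate}
\item Query $b_j$ and $b'_j$. If they are equal, output their common value. Otherwise append $b_j$ to $v$.
\item Query the bits of $z_j$ in order. If one differs from the corresponding bit of $\theta_v$, output the first such bit of $z_j$.
\end{enumerate}
If no round produces an output, output $g_v(w)$.

\begin{lemma}\label{LmmTree}
We have $f_{\mathbf g}\in\cD^d$. If each $g_v$ is the indicator of $w\geq\eta_v$ in the lexicographic order, for some $\eta_v\in\{0,1\}^k$, then $f_{\mathbf g}\in\cE^d$.
\end{lemma}
\begin{proof}
Monotonicity follows by working backwards through the procedure. Testing one key bit $z$ before continuing with a function $u$ computes $z\wedge u$ or $z\vee u$. Step 1, with continuations $u_0,u_1$, computes $(b_j\wedge b'_j)\vee(b_j\wedge u_1)\vee(b'_j\wedge u_0)$.

The procedure is a decision tree with at most
\[
\sum_{j=1}^h\bigl(3\cdot2^{j-1}+6k\cdot2^j\bigr)+k2^h\leq16k2^h
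\]
internal nodes. Consider a minor along $\pi:[n_k]\to[m]$, and relabel the tree accordingly. If $m>k$, its size is already at most $s(m)$.

Let $m\leq k$ and $r=1+2\log m$. Prune the tree by bypassing every query whose answer is known from earlier queries. An address $v$ can survive round $j$ only if $\theta_v$ is constant on the fibres of $\pi$ within $z_j$. By Lemma \ref{LmmKeys}, at most $r$ addresses survive each round, and each does so along a unique path. Hence every original variable in the rounds is queried at no more than $2r$ reachable nodes. All paths read these variables in the same order without skipping any. So only the first variable of each fibre of $\pi$ gives queries that remain after pruning. This leaves at most $2rm$ nodes in the rounds. At most $r$ of the final decision lists are reached, and each retains at most $m$ nodes. The pruned tree thus has at most $3rm\leq s(m)$ internal nodes.

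Now let the $g_v$ be lexicographic thresholds. Each is computed by a key test with key $\eta_v$, followed by the output $1$. Order the original variables as they are queried. A key test turns the sorted table $T$ of its continuation into $0\cdots0\,T\,1\cdots1$. Step 1 turns tables $T_0,T_1$ into $0\cdots0\,T_0T_1\,1\cdots1$. So each of the $2^h-1$ instances of Step 1 adds at most one change from $1$ to $0$, and nothing else adds any. The table of $f_{\mathbf g}$ therefore has fewer than $2^{h+1}$ changes.

For a minor, order the new variables by their first occurrence, with unused variables last. The substitution map is then weakly increasing for the lexicographic orders. Hence the minor also has fewer than $2^{h+1}$ changes, which is at most $s'(m)$ if $m>k$. If $m\leq k$, every path of the pruned tree queries an initial segment of the new variables. Each leaf then corresponds to an interval of the table, so there are at most $3rm\leq s'(m)$ changes.
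\end{proof}

\begin{proof}[Proof of Proposition \ref{PrpClasses}]
We begin with the upper bounds. Writing decision trees in prefix notation gives
\begin{equation}\label{EqCount}
\log|\cE^d_n|\leq\log|\cD^d_n|\leq(2s(n)+1)\log(n+3).
\end{equation}
To teach $f\in\cD_n^d$, take a smallest decision tree for it. Present the least input that reaches each leaf labelled $1$ and the greatest input that reaches each leaf labelled $0$. These examples determine $f$ among monotone functions, so $\Td(\cD^d_n)\leq s(n)+1$. Together with \eqref{EqDims}, this bounds $\beta(\cE^d)$ and all three exponents of $\cD^d$ by $1+\delta$.

Suppose that $\cE^d_n$ shatters $D\geq1$ points. For a fixed ordering of the variables, there are at most $2D^{s'(n)}$ labellings of these points with at most $s'(n)$ changes. Hence
\[
D\leq1+\log n!+s'(n)\log D.
\]
By \eqref{EqCount} and admissibility, $\log D=O(\log^2n)$. Therefore $\alpha(\cE^d)\leq\max\{1,\delta\}$.

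For the lower bounds in (a), let $S\subseteq\{0,1\}^h\times[k]$. Let $f_S$ be the function $f_{\mathbf g}$ in which $g_v$ is the conjunction of the $w_i$ with $(v,i)\in S$. Let $a_{v,i}$ be the unique input that survives all rounds with address $v$ and has $w_i$ as the only zero in $w$. Then $f_S(a_{v,i})=0$ iff $(v,i)\in S$. So $\cD^d_{n_k}$ shatters $k2^h$ points. If $S$ is the whole set, $f_S$ and $f_{S\setminus\{(v,i)\}}$ differ only at $a_{v,i}$. So the teaching dimension is also at least $k2^h$.

For (b), use lexicographic thresholds. For each of the $2^h$ addresses in turn, an adversary forces $k$ mistakes by a binary search for $\eta_v$. Hence $\Ld(\cE^d_{n_k})\geq k2^h$.

Since $n_k=k^{1+o(1)}$ and $h=d(k)$, each of these lower bounds gives an exponent of at least $1+\delta$.
\end{proof}

\begin{corollary}\label{CrlSequence}
From a program for a sequence $(q_j)$ of non-negative rationals, one can compute a gate whose class has VC, Littlestone, and teaching exponents all equal to $1+\limsup_jq_j$.
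\end{corollary}
\begin{proof}
Combine Lemma \ref{LmmSlow}, Proposition \ref{PrpClasses}(a), and Theorem \ref{ThmMain}.
\end{proof}

\subsection{The Possible Exponents}

Call a real number \emph{limsup-computable} if it is the upper limit of a computable sequence of rationals.

\begin{theorem}\label{ThmExponents}
A pair $(\alpha,\beta)$ consists of the VC and Littlestone exponents of the class of some gate iff it is $(0,0)$, or $(\infty,\infty)$, or a pair of limsup-computable reals with $1\leq\alpha\leq\beta\leq\alpha+1$.
\end{theorem}

The gap between $0$ and $1$ comes from a theorem of Simon \cite{Sim83}: if a Boolean function depends on $m$ variables, then at some input there are $\Omega(\log m)$ coordinates, each of which changes the value when flipped alone.

\begin{proof}[Proof of Theorem \ref{ThmExponents}]
Let $\cC=\cH(\gamma)$. By \eqref{EqDims}, $\alpha\leq\beta\leq\alpha+1$. By Proposition \ref{PrpNecessary}, both dimensions are computable functions of $n$, so finite exponents are limsup-computable. If all members of $\cC$ depend on at most $k$ variables, then $|\cC_n|\leq n^k2^{2^k}$ and $\alpha=\beta=0$.

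Otherwise, let $n\geq3$. By Simon's theorem, there are a member $f$ of $\cC$, an input $a$, and distinct coordinates $i_1,\ldots,i_{n-2}$, each of which changes $f(a)$ when flipped. For $J\subseteq[n-2]$, let $\pi_J$ send $i_j$ to $j$ for $j\in J$, and every other coordinate $i$ to $n-1+a_i$. Let $p_j$ be the point $(a_{i_1},\ldots,a_{i_{n-2}},0,1)$ with its $j$th coordinate flipped. Then $f^{\pi_J}(p_j)\neq f(a)$ iff $j\in J$. Thus $\VC(\cC_n)\geq n-2$ and $\alpha\geq1$.

Conversely, the class of constant functions gives $(0,0)$ and the class of all functions gives $(\infty,\infty)$. For the remaining pairs, use Lemma \ref{LmmSlow} to choose admissible $d,d'$ with $\delta(d)=\alpha-1$ and $\delta(d')=\beta-1$. By Theorem \ref{ThmMain}, the union $\cD^d\cup\cE^{d'}$ is generated by a gate. By Sauer's lemma, the VC-dimension of a union of two classes exceeds the sum of their VC-dimensions by at most one. Since $\max\{1,\beta-1\}\leq\alpha$, Proposition \ref{PrpClasses} shows that the union has VC exponent $\alpha$. Its Littlestone exponent is at least $\beta$ by Proposition \ref{PrpClasses}(b), and at most $\max\{\alpha,\beta\}=\beta$ by \eqref{EqCount}.
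\end{proof}

For example, let $K$ be the halting set. Some gate has all three exponents equal to the uncomputable number $1+\sum_{i\in K}2^{-i}$.

\subsection{G\"odel and Turing Undecidability}

\begin{corollary}\label{CrlGoedel}
Let $F$ be a consistent recursively enumerable extension of ZFC. From an enumeration of its axioms, one can compute a gate whose class has all three exponents equal to $1$, but for which $F$ proves none of polynomial PAC learnability, online learnability, and teachability.
\end{corollary}
\begin{proof}
Let $q_j=j$ if the enumeration of the theorems of $F$ produces a contradiction within $j$ steps, and $q_j=0$ otherwise. Take the gate from Corollary \ref{CrlSequence}. Its exponents are $1$ if $F$ is consistent and $\infty$ otherwise. ZFC proves this, since it proves Corollary \ref{CrlSequence} and verifies the finite computation of the gate. A proof of learnability in $F$ would thus yield a proof of the consistency of $F$, contrary to G\"odel's second incompleteness theorem.
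\end{proof}

\begin{corollary}\label{CrlTuring}
For each of polynomial PAC learnability, online learnability, and teachability, the set of gates whose class has that property is $\Sigma_2$-complete. Hardness holds even under the promise that the three exponents are either all $1$ or all $\infty$.
\end{corollary}
\begin{proof}
Each property says that there is an integer $t$ such that the relevant dimension is at most $tn^t$ for all $n$. By Proposition \ref{PrpNecessary}, this is a $\Sigma_2$ condition. For hardness, recall that deciding whether a program enumerates a finite set is $\Sigma_2$-complete \cite{Soa16}. Let $q_j=j$ if the program outputs a new element at step $j$, and $q_j=0$ otherwise. Now apply Corollary \ref{CrlSequence}.
\end{proof}

\begin{remark}\label{RmkPost}
These results fail if the labels are required to be the input letters $0,1$, however large the alphabet. The class is then a Boolean clone. By Post's classification \cite{Pos41}, as used in \cite{Dal99,Cat26}, there are two cases. In the first, the clone consists only of conjunctions and constants, only of disjunctions and constants, or only of affine functions. All three dimensions are then at most $n+1$. In the second, it contains $x\wedge(y\vee z)$, $x\vee(y\wedge z)$, or ternary majority. Holding two variables at $0$ and $1$ then gives all monotone functions of the others. The VC-dimension is therefore exponential, and so is the teaching dimension, because $|\cC_n|\leq(2^{n+1}+1)^{\Td(\cC_n)}$. Computing the ternary functions of the class decides which case holds.
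\end{remark}

\section{Conclusion and Open Questions}\label{SctConclusion}

We have determined which classes of binary classifiers a finite gate with separate label letters can generate. Closure under minors and an exponential time bound on truth tables are the only restrictions. As a consequence, polynomial learnability of gates lies at the same level of the arithmetical hierarchy as PAC learnability of classes given by arbitrary programs. This holds although non-triviality is decidable and every finite level of the class can be listed.

Our alphabets depend on the class, our circuits can be very large, and our learners are not charged for runtime. This suggests the following questions.
\begin{itemize}
\item How small can the alphabet of a gate be that generates exactly the halfspaces?
\item Which classes can be generated so that every member has a circuit of polynomial size?
\item Which triples of VC, Littlestone, and teaching exponents occur? In particular, can the teaching exponent lie strictly between $0$ and $1$?
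\item Definition \ref{DffGate} discards circuits that fail to output a label on some input. Which classes arise if all circuits are kept and every letter other than $\hat1$ is read as the negative label? Our characterization does not cover this convention.
\end{itemize}

\begin{thebibliography}{BEHW89}
\bibitem[Bar89]{Bar89} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.} 38, 1989.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem[Bou+21]{Bou21} C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, and M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. arXiv:2107.07811, 2021.
\bibitem[Car23]{Car23} M.~C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. \emph{Int. J. Approx. Reason.} 163, 109057, 2023. arXiv:2106.01382.
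\bibitem[Cat26]{Cat26} B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
\bibitem[Dal99]{Dal99} V. Dalmau. Boolean formulas are hard to learn for most gate bases. \emph{ALT}, 301--312, 1999.
\bibitem[DK08]{DK08} A. Dawar and S. Kreutzer. On Datalog vs. LFP. \emph{ICALP}, 2008.
\bibitem[FV03]{FV03} T. Feder and M.~Y. Vardi. Homomorphism closed vs. existential positive. \emph{LICS}, 2003.
\bibitem[GK95]{GK95} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem[GTT06]{GTT06} R. Gavald\`a, P. Tesson, and D. Th\'erien. Learning expressions and programs over monoids. \emph{Inf. Comput.} 204, 2006.
\bibitem[Hig61]{Hig61} G. Higman. Subgroups of finitely presented groups. \emph{Proc. Roy. Soc. London A} 262, 1961.
\bibitem[KK26]{KK26} P. Kawa{\l}ek and J. Krzaczkowski. Complexity classes arising from circuits over finite algebraic structures. arXiv:2604.21831, 2026.
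\bibitem[Koz08]{Koz08} M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. \emph{Theor. Comput. Sci.} 407, 2008.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.
\bibitem[Mar07]{Mar07} M. Mar\'oti. On the (un)decidability of a near-unanimity term. \emph{Algebra Universalis} 57, 2007.
\bibitem[McK96]{McK96} R. McKenzie. The residual bound of a finite algebra is not computable. \emph{Int. J. Algebra Comput.} 6, 1996.
\bibitem[Mey11]{Mey11} T. Meyerovitch. Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. \emph{Invent. Math.} 184, 2011.
\bibitem[Pap85]{Pap85} C.~H. Papadimitriou. A note on the expressive power of Prolog. \emph{Bull. EATCS} 26, 1985.
\bibitem[Pip02]{Pip02} N. Pippenger. Galois theory for minors of finite functions. \emph{Discrete Math.} 254, 2002.
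\bibitem[Pos41]{Pos41} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem[Sau72]{Sau72} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory A} 13, 1972.
\bibitem[Sch99]{Sch99} M. Schaefer. Deciding the Vapnik--\v{C}ervonenkis dimension is $\Sigma_3^p$-complete. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem[Sim83]{Sim83} H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. \emph{FCT}, 1983.
\bibitem[Soa16]{Soa16} R.~I. Soare. \emph{Turing Computability}. Springer, 2016.
\bibitem[Ste22]{Ste22} T.~F. Sterkenburg. On characterizations of learnability with computable learners. \emph{COLT}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{AppProofs}

\begin{proof}[Proof of Lemma \ref{LmmCompile}]
Number the rules $1,\ldots,J$, adding the rule $\pr{Out}(u)\Leftarrow\pr{Out}(u)$ if there are none. Let rule $j$ have head $P_j$, premises $P_{j,1},\ldots,P_{j,r_j}$, and partial map $\varphi_j$. The alphabet consists of an error letter $\bot$, the letters $(P,v)$ with $v\in V_P$, and the letters $\langle j;v_1,\ldots,v_i\rangle$ with $0\leq i<r_j$ and $v_l\in V_{P_{j,l}}$. For a bit $b$, we identify $b$ with $(\pr{Var},b)$ and $\hat b$ with $(\pr{Out},b)$. Define
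\begin{align*}
\gamma(b,b')&=\langle1;\rangle\qquad\text{for }b,b'\in\{0,1\},\\
\gamma(\langle j;\rangle,\langle j;\rangle)&=\langle j+1;\rangle\qquad\text{for }j<J,\\
\gamma\bigl(\langle j;v_1,\ldots,v_{i-1}\rangle,(P_{j,i},v_i)\bigr)&=
\begin{cases}
\langle j;v_1,\ldots,v_i\rangle&\text{if }i<r_j,\\
(P_j,\varphi_j(v_1,\ldots,v_i))&\text{if }i=r_j\text{ and this is defined}.
\end{cases}
\end{align*}
All other values are $\bot$. In particular, $\bot$ is absorbing.

The first two lines give circuits for the constant functions $\langle j;\rangle$. Feeding the premises of rule $j$ into such a circuit one at a time applies the rule. Hence, for every derivable fact $P(u)$, some circuit computes $a\mapsto(P,u(a))$.

Conversely, we claim that a circuit that never outputs $\bot$ on $\{0,1\}^n$ computes either $a\mapsto(P,u(a))$ with $P(u)$ derivable, or $a\mapsto\langle j;u_1(a),\ldots,u_i(a)\rangle$ with all $P_{j,l}(u_l)$ derivable. This holds for variables. In any other such circuit, neither immediate subcircuit ever outputs $\bot$, so both have the stated form by induction. The same line of the definition, with the same $j$ and $i$, therefore applies at every input. If it completes a rule, then $\varphi_j$ is defined at every input, so the resulting fact is derivable. This proves the claim. Taking $P=\pr{Out}$ finishes the proof.
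\end{proof}

\begin{proof}[Proof of Lemma \ref{LmmAcc}]
Let $L$ be clean of length $k\geq1$, and put $R=2^{2^k}\geq4$. A function $f\in\cB(L)$ and the $k$-ary function with the same table are minors of each other. So $f\in\cC_n$ iff $M$ accepts the $2^k$-bit numeral of $\nu_L(f)$.

From $(M,\kappa)$, construct a deterministic one-tape machine $M'$ and an integer $e\geq2$ as follows. On input $\mathtt a^j\mathtt b\,\mathtt a^{R-1-j}$, the machine computes the $2^k$-bit numeral of $j$ and runs $M$ on it. It starts at cell $0$, never moves to the left of it, and halts in fewer than $R^e-1$ steps. Such an $e$, independent of $k$, exists because $M$ takes at most $R^\kappa$ steps. In the computation tableau, we record the state in the scanned cell and repeat the final row. Each symbol is then a fixed function $\Delta$ of the three nearest symbols in the previous row.

We represent times and positions by $e$-tuples over $\cB(L)$, read through $\nu_L$ as numerals in base $R$. The constant functions $0$ and $1$ are the digits $0$ and $R-1$. For each $i\in[e]$, add a rule with head
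\[
\pr{Next}\bigl(c,(w_1,\ldots,w_{i-1},u,1,\ldots,1),(w_1,\ldots,w_{i-1},v,0,\ldots,0)\bigr)
\]
and premises $\pr{Succ}(c,u,v)$ and $\pr{Dom}(c,w_l)$ for $l<i$. Also add
\[
\pr{Less}(c,\mathbf p,\mathbf p')\Leftarrow\pr{Next}(c,\mathbf p,\mathbf p'),\qquad
\pr{Less}(c,\mathbf p,\mathbf p'')\Leftarrow\pr{Less}(c,\mathbf p,\mathbf p'),\ \pr{Next}(c,\mathbf p',\mathbf p'').
\]
By Lemma \ref{LmmSucc}, for $c=c_L$ these predicates are exactly the successor and order relations on $\{0,\ldots,R^e-1\}$.

For each tableau symbol $\sigma$, introduce a predicate $\pr{Cell}_\sigma(c,f,\mathbf t,\mathbf p)$. For $j=\nu_L(f)$, the initial symbol at position $\mathbf p$ is determined by comparing $\mathbf p$ with the three tuples $(0,\ldots,0,0)$, $(0,\ldots,0,f)$, and $(0,\ldots,0,1)$. For each possible combination of outcomes, add a rule deriving $\pr{Cell}_\sigma(c,f,\mathbf0,\mathbf p)$ with the corresponding $\sigma$. Its premises are $\pr{Dom}(c,f)$, the facts $\pr{Dom}(c,p_l)$ for $l\in[e]$, and the three comparisons. A strict comparison is a $\pr{Less}$ premise, and an equality is a side condition.

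For each triple of symbols, add the rule
\begin{align*}
\pr{Cell}_{\Delta(\sigma_-,\sigma,\sigma_+)}(c,f,\mathbf t',\mathbf p)\Leftarrow{}&\pr{Next}(c,\mathbf t,\mathbf t'),\ \pr{Next}(c,\mathbf p_-,\mathbf p),\ \pr{Next}(c,\mathbf p,\mathbf p_+),\\
&\pr{Cell}_{\sigma_-}(c,f,\mathbf t,\mathbf p_-),\ \pr{Cell}_{\sigma}(c,f,\mathbf t,\mathbf p),\ \pr{Cell}_{\sigma_+}(c,f,\mathbf t,\mathbf p_+).
\end{align*}
For $\mathbf p=(0,\ldots,0)$ and $\mathbf p=(1,\ldots,1)$, add the variants in which the missing neighbour is taken to be blank and the two premises about it are omitted. Finally, add $\pr{Acc}(c,f)\Leftarrow\pr{Cell}_\sigma(c,f,\mathbf t,\mathbf p)$ for each $\sigma$ that contains the accepting state.

None of these rules changes $c$, so for the new predicates, facts about $c_L$ are derived only from facts about $c_L$. Induction on $\mathbf t$ now shows that $\pr{Cell}_\sigma(c_L,f,\mathbf t,\mathbf p)$ is derivable iff $f$ and all digits lie in $\cB(L)$ and the tableau for $j=\nu_L(f)$ has the symbol $\sigma$ at time $\mathbf t$ and position $\mathbf p$. The claim about $\pr{Acc}$ follows.
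\end{proof}

\begin{proof}[Proof of Lemma \ref{LmmSlow}]
Run the program to produce $q_1,q_2,\ldots$ in turn, completing at most one term per step. Let $q'_i$ be the last term completed within $i$ steps, or $0$ if there is none. Each index $j$ is used for a finite, non-empty interval of steps, so $\limsup q'_i=\limsup q_j=:q$. With $\ell_i=\lfloor\log i\rfloor$, put
\[
d(k)=\max\Bigl\{1,\ \max_{1\leq i\leq k}\min\{\lfloor q'_i\ell_i\rfloor,\ \ell_i^2,\ i\}\Bigr\}.
\]
This function is admissible, with a time bound computable from the program. Considering a subsequence along which $q'_i\to q$ gives $\delta(d)\geq q$. If $q<\infty$ and $\epsilon>0$, then $q'_i\leq q+\epsilon$ for all $i$ beyond some $i_0\geq1$. Hence $d(k)\leq\max\{i_0,(q+\epsilon)\log k\}$, which gives $\delta(d)\leq q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LmmKeys}]
Choose the strings independently and uniformly. Suppose that the property fails for some $m\leq k$ and some $\pi$. Then there are $r>1+2\log m$ indices whose strings form an $r\times6k$ matrix with at most $m$ distinct columns. Here $r\geq2$ and $m\leq\mu_r:=\min\{k,\lfloor2^{r/2}\rfloor\}$.

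For fixed $r$, there are at most $2^{kr}$ choices of indices and at most $2^{r\mu_r}\leq2^{kr}$ sets of $\mu_r$ possible columns. The probability that all $6k$ columns lie in a given such set is $(\mu_r/2^r)^{6k}\leq2^{-3kr}$. The total probability of failure is therefore at most $\sum_{r\geq2}2^{-kr}\leq1/2$.
\end{proof}

\end{document}
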